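# CORNERS OF PSI FUNCTIONS AND THE ACCURACY OF THE BOOTSTRAP FOR M-FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Key Words: M-estimators, Nonsmooth psi functions, Studentized bootstrap, Edgeworth expansions, Minimax lower bounds, Local empirical process, Coverage error.

Mathematics subject classification: primary 62E20; secondary 62G09, 62G35.

Abbreviated Title: Corners and the Bootstrap.

## 1. INTRODUCTION

Clarke (1986) proved that corners in the psi function, as in the proposals of Huber (1964) and Hampel (1974), do not prevent Fréchet differentiability of an M-functional at a smooth model. That paper closes by suggesting that the derivative at the empirical distribution might support Edgeworth expansions and the bootstrap, and that other results for smooth psi functions might carry over as well. We determine how far this can go for the studentized M-estimator. A one term expansion survives. The usual accuracy of the bootstrap does not, and no estimate of the sampling distribution restores it uniformly over a Hölder neighbourhood of the model.

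Let $G_n$ be the empirical distribution of $n$ independent real observations from $G$. The M-functional $T[G]\in\mathbb R^r$ is a selected root of

$$K_G(\tau)=\int\psi(y,\tau)\,dG(y)=0 .$$

Fix a vector $a\neq0$, let $IC$ be the influence curve at $G$, and put $\sigma^2(G)=\int(a\cdot IC)^2dG$. We study

$$S_n=\frac{\sqrt n\;a\cdot(T[G_n]-T[G])}{\sigma(G_n)},\qquad H_n(x,G)=P_G(S_n\le x).$$

The bootstrap estimate of $H_n(\cdot,G)$ is $H_n(\cdot,G_n)$.

We assume that $\psi$ is bounded, continuous, and smooth apart from finitely many corners. At the model $F$, with density $f$, we assume a nonsingular Jacobian, Cramér's condition for $\psi$, and a continuous selection of the root. Suppose some corner is *active*: it moves with the parameter, it is a corner of $a\cdot IC$, and $f$ is positive there. Then the following hold.

1. If $f$ has Hölder smoothness greater than $1/2$, the error of the bootstrap has exact order $n^{-3/4}$, with an explicit Gaussian limit (Theorem 3.1).

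2. If $f$ is continuous with Hölder smoothness $\beta\ge0$, the minimax rate for estimating $H_n$ over a small neighbourhood of that smoothness is
$$\varepsilon_n=\begin{cases}n^{-(1+\beta)/2},&0\le\beta\le1/2,\\ n^{-1/2-\beta/(2\beta+1)},&\beta>1/2 .\end{cases}\tag{1.1}$$
The bootstrap attains it precisely when $\beta\le1/2$ (Theorems 3.1 and 4.1). At $\beta=0$ no estimate improves on the rate of the normal approximation.

3. Over the same neighbourhood, bootstrap confidence bounds have coverage error $O(n^{-(1+\beta)/2})$ if $\beta<1$, and $O(n^{-1})$ up to logarithms if $\beta\ge1$. The first rate is exact when the estimated position of an active corner is asymptotically correlated with $a\cdot T$ (Theorem 4.2).

Without corners, our proofs give $O(n^{-1})$ up to logarithms in all three problems, even for $\beta=0$.

For smooth functions of means the rate $n^{-1}$ is classical (Hall 1992). Beran (1982) introduced the minimax view of estimated sampling distributions. Lahiri (1992) and Das and Lahiri (2019) prove second order correctness of bootstrap methods for studentized regression M-estimators with smooth scores. The latter paper assumes two derivatives of $\psi$ and Cramér's condition for $(\psi,\psi')$, and both assumptions fail for Huber's function.

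The closest nonsmooth results concern other statistics. For quantiles, Singh (1981) found the slow rate of the bootstrap, and Falk and Reiss (1989) found a Brownian limit for its error at the scale $n^{-1/4}$. Theorem 3.1 shows that mechanism acting on the second term of an expansion. For trimmed means, expansions involving the density at the trimming points appear in Hall and Padmanabhan (1992) and in Gribkova and Helmers (2011), whose remainders are upper bounds of Bahadur type. Our minimax bound uses the two point method, and for $\beta>1/2$ the usual alternatives of density estimation (Tsybakov 2009). For $\beta\le1/2$ a different obstruction is used, namely that the position of the corner is unknown.

Section 2 gives the conditions and an expansion valid both at smooth and at empirical distributions. Section 3 treats the bootstrap, section 4 the lower bounds, and section 5 the examples. The expansion is proved in the appendix.

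## 2. DEFINITIONS, CONDITIONS B AND AN EXPANSION

Let $D$ be a closed ball centred at $\theta$. Write $d_k$ for the Kolmogorov distance, $\|\cdot\|$ for the supremum norm, and $\Phi,\phi$ for the standard normal distribution function and density. Put $L=\log n$. The symbol $O^*(a_n)$ means $O(a_nL^C)$ for some constant $C$. Constants are uniform over the distributions under discussion.

**Conditions B:**

$B_1$: On $\mathbb R\times D$,
$$\psi(y,\tau)=\psi_0(y,\tau)+\sum_{j=1}^m\psi_j(y,\tau)1\{y\le c_j(\tau)\},$$
where $c_1<\dots<c_m$ and $\psi_j(c_j(\tau),\tau)=0$ for $j\ge1$. All the $\psi_j$ and $c_j$ are bounded, with bounded continuous partial derivatives up to order three.

$B_2$: $F$ has a bounded density $f$, $K_F(\theta)=0$, and the Jacobian of $K_F$ at $\theta$ is nonsingular.

$B_3$: For some $t_0,\eta>0$ we have $|\int e^{it\cdot\psi(y,\tau)}dF(y)|\le1-4\eta$ whenever $|t|\ge t_0$ and $\tau\in D$.

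$B_4$: $T$ is measurable, $T[G]$ is a root of $K_G$ throughout a Kolmogorov neighbourhood of $F$, and $T[G]\to\theta$ as $d_k(G,F)\to0$.

Define $\dot\psi$ and $\ddot\psi$ by differentiating the $\psi_j$ in $\tau$ and leaving the indicators alone. The function $\psi$ is Lipschitz in $(y,\tau)$, and

$$\psi(y,\tau')-\psi(y,\tau)=\int_0^1\dot\psi(y,\tau+s(\tau'-\tau))\,ds\;(\tau'-\tau).\tag{2.1}$$

Indeed, on the set of $s$ where $c_j=y$, the function $\psi_j$ vanishes and so has derivative zero in $s$ almost everywhere. If $\chi$ is a product of at most three entries of $\psi,\dot\psi,\ddot\psi$, then

$$|\chi(y,\tau)-\chi(y,\tau')|\le C|\tau-\tau'|+C\sum_j1\{|y-c_j(\tau)|\le C|\tau-\tau'|\}.\tag{2.2}$$

Put $M_G(\tau)=\int\dot\psi\,dG$ and $V_G(\tau)=\int\psi\psi^{\mathsf T}dG$. By (2.2) and weak convergence, these tend to $M_F(\theta)$ and $V_F(\theta)$ as $d_k(G,F)\to0$ and $\tau\to\theta$. Both limits are nonsingular, by $B_2$ and $B_3$.

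We can therefore fix $\delta_0>0$ and a smaller ball $D_0$ about $\theta$ with the following property. If $d_k(G,F)\le2\delta_0$, then $T[G]$ is a root in $D_0$, and on $D_0$ the matrices $M_G,V_G$ lie in fixed compact convex sets of nonsingular matrices. For two such distributions, (2.1) gives

$$0=K_{G'}(T[G])+\bar M\,(T[G']-T[G]),\tag{2.3}$$

where $\bar M$, the average of $M_{G'}$ over the segment joining the roots, has bounded inverse. We set $S_n=0$ when it is otherwise undefined.

**Definition 2.1:** *A distribution $G$ is regular, for sample size $n$, if*

(i) $d_k(G,F)\le\delta_0$;

(ii) $G\{I\}\le L^2(|I|+1/n)$ *for every interval $I$;*

(iii) $|\int e^{it\cdot\psi(y,\tau)}dG|\le1-\eta$ *for $t_0\le|t|\le\sqrt n$ and $\tau\in D$.*

For $\beta>0$ let $\|g\|_\beta$ be the sum of the supremum norms of $g,\dots,g^{(l)}$ and the $(\beta-l)$-Hölder constant of $g^{(l)}$, where $l=\lceil\beta\rceil-1$. Let $\|g\|_0=\|g\|$. Fix any $0<\delta\le\min(\delta_0/2,\eta)$.

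**Definition 2.2:** *If $f$ is continuous and $\|f\|_\beta<\infty$, then $\mathcal F_\beta$ is the set of distributions with a continuous density $g$ satisfying $\|g-f\|_\beta+\int|g-f|\le\delta$.*

These assumptions on $f$ are understood whenever $\mathcal F_\beta$ appears. We write $\beta'=\min(\beta,1)$.

**Lemma 2.1:** *(a) If $G$ is regular, then outside an event of probability $O(1/n)$ we have $d_k(G_n,F)\le2\delta_0$ and $G_n\{I\}=O^*(|I|+1/n)$ for all intervals $I$.*

*(b) For large $n$ every $G\in\mathcal F_\beta$ is regular, and so is $G_n$ outside an event of probability $O(1/n)$.*

**Proof of Lemma 2.1:** The Dvoretzky–Kiefer–Wolfowitz inequality deals with $d_k$. Cut the line into cells of length $1/n$. If each has mass at most $A/n$, the probability that some cell receives $k$ or more observations is at most $nA^{k-1}/k!$. Take $A=2L^2$, $k=\lceil L^3\rceil$ for (a), and $A=\|g\|$, $k=\lceil L\rceil$ for (b).

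A member of $\mathcal F_\beta$ satisfies $B_3$ with $3\eta$ in place of $4\eta$. On the range in (iii), $e^{it\cdot\psi}$ is Lipschitz in $(t,\tau)$ with constant $O(\sqrt n)$. Hoeffding's inequality on a net of polynomial size now gives (iii) for $G_n$. ∎

We next define the *coefficients at $G$*, evaluating everything at $\tau=T[G]$. With $M=M_G$ and $V=V_G$, put

$$IC=-M^{-1}\psi,\qquad\Sigma=M^{-1}VM^{-\mathsf T},\qquad\sigma^2=a^{\mathsf T}\Sigma a,$$
$$e=-M^{-\mathsf T}a/\sigma,\qquad v=\Sigma a/\sigma,\qquad\ell=e\cdot\psi=a\cdot IC/\sigma .$$

For the $j$th corner put

$$\gamma_j=\nabla c_j,\quad\kappa_j=\ell'(c_j+)-\ell'(c_j-),\quad\alpha_j=\gamma_j\cdot v,\quad\omega_j=|\Sigma^{1/2}(\gamma_j-\alpha_ja/\sigma)| .$$

Thus $\alpha_j^2+\omega_j^2=\gamma_j^{\mathsf T}\Sigma\gamma_j$. Finally, let $Q$ be the $r\times r$ matrix $\int e\cdot\ddot\psi\,dG$, and put

$$\mu=\int\ell^3dG,\qquad\nu=\int e^{\mathsf T}\dot\psi\,(IC-v\ell)\,dG,$$
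$$p=\frac\mu6-\nu-\frac12\operatorname{tr}Q(\Sigma-vv^{\mathsf T}),\qquad q=\frac\mu3+\frac12v^{\mathsf T}Qv+\int\ell\,e^{\mathsf T}\dot\psi\,v\,dG .$$

**Definition 2.3:** *Corner $j$ is active if, at $F$, we have $\kappa_j\ne0$, $\gamma_j\ne0$ and $f(c_j)>0$.*

The corners enter through the local increments

$$(\Delta_{j,u}G)(s)=G\Big(c_j+\frac{u+s}{\sqrt n}\Big)-G\Big(c_j+\frac u{\sqrt n}\Big)$$

and the linear operators

$$(N_{\alpha,\omega}h)(x)=\mathsf E\Big\{\alpha x\,h(U)-\int_0^Uh(s)\,ds\Big\},\qquad U=\alpha x+\omega\xi,$$

where $\xi$ is standard normal. Write $N_j=N_{\alpha_j,\omega_j}$. For $h(s)=s$ we have $N_jh=(\alpha_j^2x^2-\omega_j^2)/2$.

Two bounds follow directly from the definition, for bounded $\alpha,\omega$. With $\|h\|_*=\sup_se^{-|s|}|h(s)|$,

$$\|\phi\,N_{\alpha,\omega}h\|\le C\|h\|_* .\tag{2.4}$$

If $h(0)=0$ and $|h(s)-h(s')|\le A|s-s'|+A'$, then

$$|N_{\alpha,\omega}h(x)-N_{\alpha',\omega'}h(x')|\le C(1+x^2+x'^2)\{A(|\alpha-\alpha'|+|\omega-\omega'|+|x-x'|)+A'\}.\tag{2.5}$$

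**Theorem 2.1:** *Under conditions B, uniformly in $x$ and in regular $G$,*

$$H_n(x,G)=\Phi(x)+\phi(x)R_n(x,G)+O^*(1/n),$$

*where*

$$R_n(x,G)=n^{-1/2}(p+qx^2)+\sum_j\kappa_j(N_j\Delta_{j,0}G)(x).$$

**Remark 2.1:** For $G\in\mathcal F_\beta$, the function $\Delta_{j,0}G$ differs from $s\mapsto n^{-1/2}g(c_j)s$ by $O(n^{-(1+\beta')/2})$ in the norm $\|\cdot\|_*$. Hence

$$H_n(x,G)=\Phi(x)+\frac{\phi(x)}{\sqrt n}\Big\{p+qx^2+\frac12\sum_j\kappa_jg(c_j)(\alpha_j^2x^2-\omega_j^2)\Big\}+O(n^{-(1+\beta')/2})+O^*(1/n).\tag{2.6}$$

**Remark 2.2:** Clarke (1986) draws attention to observations lying exactly on a corner. They cause no difficulty here. By Lemma 2.1(a), using another matrix of the generalized Jacobian in $\sigma(G_n)$ changes $S_n$ by $O^*(1/n)$ outside an event of probability $O(1/n)$. The proof of Theorem 2.1 allows such a change.

## 3. ACCURACY OF THE BOOTSTRAP

The following comparison is used in all the remaining theorems.

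**Lemma 3.1:** *Assume conditions B and let $G\in\mathcal F_\beta$. Let $G'$ be either $G_n$, or a member of $\mathcal F_\beta$ within total variation distance $O(n^{-1/2})$ of $G$. In the first case exclude an event of probability $O(1/n)$. Then $p,q,\kappa_j,\alpha_j,\omega_j$ change by $O^*(n^{-1/2})$ between $G$ and $G'$, and*

$$c_j(T[G'])=c_j+u_j/\sqrt n+O^*(1/n),\qquad u_j=\sqrt n\,\gamma_j\cdot\int IC\,d(G'-G).$$

*Moreover, with all coefficients and corners taken at $G$,*

$$H_n(\cdot,G')-H_n(\cdot,G)=\phi\sum_j\kappa_jN_j(\Delta_{j,u_j}G'-\Delta_{j,0}G)+O^*(1/n).\tag{3.1}$$

**Proof of Lemma 3.1:** For $\chi$ as in (2.2) we have $\int\chi(y,T[G])\,d(G'-G)=O^*(n^{-1/2})$, by Hoeffding's inequality or by hypothesis. So (2.3) gives $T[G']-T[G]=O^*(n^{-1/2})$. As $G'$ is regular, (2.2) yields

$$\int\chi(y,T[G'])\,dG'-\int\chi(y,T[G])\,dG=O^*(n^{-1/2}).$$

The listed coefficients are Lipschitz functions of $T$ and of finitely many such integrals, which proves the first assertion. In the same way $\bar M=M+O^*(n^{-1/2})$, and (2.3) gives the second.

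Now apply Theorem 2.1 at $G$ and at $G'$. Replacing the coefficients at $G'$ by those at $G$ costs $O^*(1/n)$, by (2.5) with $A=L^2/\sqrt n$ and $A'=L^2/n$. Replacing $c_j(T[G'])$ by $c_j+u_j/\sqrt n$ costs $O^*(1/n)$, by (ii) and (2.4). ∎

For $G\in\mathcal F_\beta$, smoothness of the density gives

$$\|\Delta_{j,u}G-\Delta_{j,0}G\|_*\le Cn^{-(1+\beta')/2}|u|^{\beta'} .\tag{3.2}$$

Take $G'=G_n$ and put $W_{nj}=n^{3/4}\Delta_{j,0}(G_n-G)$. Each $u_j$ has mean zero and bounded variance. So, in the norm $\|\cdot\|_*$ and uniformly on $\mathcal F_\beta$,

$$\Delta_{j,u_j}G_n-\Delta_{j,0}G=n^{-3/4}\{W_{nj}(u_j+\cdot)-W_{nj}(u_j)\}+O_p(n^{-(1+\beta')/2}).\tag{3.3}$$

The number of observations within $k/\sqrt n$ of $c_j$ has mean and variance at most $Ck\sqrt n$. Conditioning on it and using the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathsf E\sup_{|s|\le k}W_{nj}(s)^2\le Ck$. Thus for integers $k\ge0$,

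$$\mathsf E\sup_{|s|\ge k}e^{-|s|}|W_{nj}(s)|\le C\sum_{i\ge k}e^{-i}\sqrt{i+1}.\tag{3.4}$$

**Theorem 3.1:** *Assume conditions B and $\|f\|_\beta<\infty$ for some $\beta>1/2$. Then, in distribution with respect to the supremum norm,*

$$n^{3/4}\{H_n(\cdot,F_n)-H_n(\cdot,F)\}\ \longrightarrow\ \Xi=\phi\sum_j\kappa_j\sqrt{f(c_j)}\;N_jW_j,$$

*where the $W_j$ are independent two-sided standard Brownian motions. If some corner is active then $\|\Xi\|>0$ almost surely, and otherwise $\Xi=0$. If an active corner has $\alpha_j\neq0$, then $\Xi(x)-\Xi(-x)$ has positive variance for every $x>0$.*

**Proof of Theorem 3.1:** By the Lindeberg theorem, the vector $(u_j)$ and the finite dimensional distributions of $(W_{nj})$ are jointly asymptotically normal. The covariance function of $W_{nj}$ tends to that of $\sqrt{f(c_j)}\,W_j$. Covariances between different corners are $O(n^{-1/2})$, and those between $W_{nj}(s)$ and $u_i$ are $O(n^{-1/4})$. So the limiting Brownian motions are independent of each other and of the limit of $(u_j)$.

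For $s_1\le s\le s_2$ the multinomial moment bound gives

$$\mathsf E\{W_{nj}(s)-W_{nj}(s_1)\}^2\{W_{nj}(s_2)-W_{nj}(s)\}^2\le C(s_2-s_1)^2 .$$

This implies tightness on compact intervals (Billingsley 1968, Theorem 15.6). The limits are continuous, so (3.4) gives convergence in $\|\cdot\|_*$.

The map $(u,h)\mapsto h(u+\cdot)-h(u)$ is continuous in this norm at almost every Brownian path. An independent shift leaves the law of Brownian increments unchanged. Since $(1+\beta')/2>3/4$, the asserted limit follows from (3.1), (3.3) and (2.4).

An inactive corner contributes zero. For an active one, integration by parts shows that $N_jW_j(x)$ is a Wiener integral whose kernel on $t>0$ is

$$J(x,t)=\mathsf E\,(t-\omega_j\xi)1\{t-\omega_j\xi<\alpha_jx\}.$$

If $\omega_j>0$ then $J(0,t)<0$. If $\alpha_j\ne0$ and $0<t<|\alpha_j|x$, then

$$J(x,t)-J(-x,t)=\operatorname{sign}(\alpha_j)\,\mathsf E\,(t-\omega_j\xi)1\{|t-\omega_j\xi|<|\alpha_j|x\}\ne0,$$

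because $t-\omega_j\xi$ is normal, possibly degenerate, with positive mean. One of the two cases applies since $\gamma_j\ne0$. Independence of the $W_j$ completes the proof. ∎

**Corollary 3.1:** *In Theorem 3.1 suppose an active corner has $\alpha_j\ne0$, and fix $x>0$. The bootstrap approximates $P_F(-x<S_n\le x)$ with an error of exact order $n^{-3/4}$ in probability, while the normal approximation has error $o(n^{-3/4})$.*

The last assertion holds because the term of order $n^{-1/2}$ in (2.6) is even in $x$.

## 4. LOWER BOUNDS

**Theorem 4.1:** *Assume conditions B, let $\beta\ge0$, and suppose some corner is active. Let $\varepsilon_n$ be given by (1.1).*

*(a) There is $\eta_1>0$ such that, for all large $n$ and every estimate $\hat H_n$ based on $n$ observations,*

$$\sup_{G\in\mathcal F_\beta}P_G\{\|\hat H_n-H_n(\cdot,G)\|\ge\eta_1\varepsilon_n\}\ge\tfrac14 .$$

*(b) Some estimate has error $O_p(\varepsilon_n)$ uniformly on $\mathcal F_\beta$. For $\beta\le1/2$ the bootstrap is such an estimate.*

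**Proof of Theorem 4.1:** (a) Call two densities *close* if $n\int(g_2-g_1)^2/g_1\le1/2$. By Pinsker's inequality, the laws of the two samples are then within total variation distance $1/2$. Under one of them, any estimate errs by at least half the distance between the two targets with probability at least $1/4$. It suffices to find a close pair in $\mathcal F_\beta$ whose targets differ by a fixed multiple of $\varepsilon_n$.

Take all coefficients at $F$ and let $j$ be active. The operator $N_j$ does not annihilate $s\mapsto s$. By (2.4) there are $s_0,\eta_0>0$ such that

$$\|\phi N_jh\|\ge\eta_0\quad\text{if }|h(s)|\le|s|\text{ for all }s\text{ and }h(s)=s\text{ on }[-s_0,s_0].\tag{4.1}$$

Let $h_0$ be smooth and compactly supported, with integral zero. Let $G$ have density

$$g(y)=f(y)+\vartheta\,b^\beta h_0\big((y-c_j)/b\big),\tag{4.2}$$

where $b\to0$ is chosen below. For a small fixed $\vartheta>0$ and large $n$ we have $g\ge f/2$ and $\|g-f\|_\beta+\int|g-f|\le\delta/2$. Both choices of $b$ make $\int|g-f|=O(n^{-1/2})$, so Lemma 3.1 applies. Since $IC$ is Lipschitz and $\int h_0=0$,

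$$\int IC\,d(G-F)=O(b^{\beta+2}).\tag{4.3}$$

For $i\ne j$ and bounded $u$, the function $\Delta_{i,u}(G-F)$ vanishes unless $|s|$ exceeds a fixed multiple of $\sqrt n$. It is therefore negligible by (2.4).

*The case $\beta>1/2$.* Take $b=n^{-1/(2\beta+1)}$, with $|h_0|\le1$ and $h_0=1$ on $[-1,1]$. Then $f$ and $g$ are close for small $\vartheta$.

In (3.1) for this pair, (4.3) gives $u_i\to0$. So (3.2) gives $\|\Delta_{i,u_i}F-\Delta_{i,0}F\|_*=o(\varepsilon_n)$ for all $i$. What remains is

$$\Delta_{j,u_j}(G-F)(s)=\vartheta\varepsilon_n\int_0^sh_0\Big(\frac{u_j+t}{b\sqrt n}\Big)dt .$$

As $b\sqrt n\to\infty$, the integral meets the conditions of (4.1) for large $n$. The targets differ by at least $(\vartheta|\kappa_j|\eta_0-o(1))\varepsilon_n$.

*The case $\beta\le1/2$.* Take $b=n^{-1/2}$, and let $h_0$ be odd, with $|h_0'|\le1$ and $h_0(t)=t$ for $|t|\le s_0+1$. Here $f$ and $g$ need not be close. We use a second perturbation, which moves the corner across the bump.

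The continuous function $\gamma_j\cdot IC$ has positive variance, so it is not constant on the open set $\{f>0\}$. Hence there is a smooth $h_1$, with compact support in that set, such that

$$\int h_1=0,\qquad d=\int\gamma_j\cdot IC(y)\,h_1(y)\,dy\ne0 .$$

Scale it so that $|d|\le1$ and $\int h_1^2/f\le1/4$. Let $F^+$ and $G^+$ have densities $f+h_1/\sqrt n$ and $g+h_1/\sqrt n$. For large $n$, both $(F,F^+)$ and $(G,G^+)$ are close pairs in $\mathcal F_\beta$.

Use (3.1) to compare each of $F^+,G,G^+$ with $F$. By (4.3) the bump contributes $O(n^{-1/2})$ to each $u_i$. Dropping this contribution costs $O(1/n)$, since the densities are bounded. Thus $u_j$ may be taken as $d,0,d$ respectively. In the second difference

$$\{H_n(\cdot,G^+)-H_n(\cdot,G)\}-\{H_n(\cdot,F^+)-H_n(\cdot,F)\}$$

the increments of $F$ and $F^+$ cancel. It therefore equals $\kappa_j\phi N_j(\Delta_{j,d}-\Delta_{j,0})(G-F)+O^*(1/n)$, and

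$$(\Delta_{j,d}-\Delta_{j,0})(G-F)(s)=\vartheta\varepsilon_n\int_0^s\{h_0(d+t)-h_0(t)\}\,dt .$$

The last integral, divided by $d$, meets the conditions of (4.1). So for one of the two close pairs the targets differ by at least $(\frac12\vartheta|d\kappa_j|\eta_0-o(1))\varepsilon_n$.

(b) For $\beta\le1/2$, the term in braces in (3.3) has norm at most $2e^{|u_j|}\|W_{nj}\|_*$. This is uniformly $O_p(1)$ by (3.4), and (3.1) gives the claim.

For $\beta>1/2$, let $\hat g$ be a kernel estimate with bandwidth $b=n^{-1/(2\beta+1)}$. Use a smooth compactly supported kernel whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. The bias is uniformly $O(b^\beta)$. The variances of $\hat g(y)$ and $\hat g'(y)$ are $O(1/(nb))$ and $O(1/(nb^3))$. Integrating the centred derivative gives

$$\mathsf E\sup_{|y-c_j|\le b}|\hat g(y)-g(y)|=O(b^\beta).$$

Also $c_j(T[G_n])-c_j=O_p(n^{-1/2})=o_p(b)$ and $n^{-\beta'/2}\le b^\beta$. Hence $\hat g(c_j(T[G_n]))=g(c_j)+O_p(b^\beta)$. Substitute these values and the coefficients at $G_n$ into the explicit part of (2.6). By Lemma 3.1 the resulting estimate has error $O_p(\varepsilon_n)$, uniformly. ∎

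For confidence bounds the relevant quantity is the distance of the bootstrap p-value from uniformity,

$$C_n(G)=\sup_{0\le t\le1}\big|P_G\{H_n(S_n,G_n)\le t\}-t\big| .$$

The next proposition, proved in the appendix, shows that the Brownian term averages out of $C_n$, while the movement of the corner remains.

**Proposition 4.1:** *Under conditions B, uniformly on $\mathcal F_\beta$, we have $C_n(G)=\|\phi\,\Lambda_n(\cdot,G)\|+O^*(1/n)$, where*

$$\Lambda_n(x,G)=\sum_j\kappa_j\,N_j\big(\mathsf E\,\Delta_{j,U_j}G-\Delta_{j,0}G\big)(x),\qquad U_j=\alpha_jx+\omega_j\xi .$$

**Theorem 4.2:** *Under conditions B, $\sup_{\mathcal F_\beta}C_n$ is $O(n^{-(1+\beta)/2})$ for $0\le\beta<1$ and $O^*(1/n)$ for $\beta\ge1$. If $\beta<1$ and an active corner has $\alpha_j\ne0$, the first order is exact.*

**Proof of Theorem 4.2:** The upper bounds follow from Proposition 4.1, (3.2) and the definition of $N_j$.

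For the lower bound, fix $x\neq0$ with $\alpha_j^2x^2\ne\omega_j^2$. Take (4.2) with $b=n^{-1/2}$ and the odd $h_0$ used above. By Lemma 3.1 and (4.3), between $F$ and $G$ the corners move by $O^*(1/n)$ and the coefficients by $O^*(n^{-1/2})$. Since the densities are bounded, (2.5) gives

$$\Lambda_n(x,G)-\Lambda_n(x,F)=\vartheta\kappa_j\,n^{-(1+\beta)/2}(N_jh)(x)+O^*(1/n),$$

where $h(s)=\mathsf E\int_0^s\{h_0(U_j+t)-h_0(t)\}dt$. As $s_0\to\infty$, dominated convergence gives

$$(N_jh)(x)\to\alpha_jx(\alpha_j^2x^2-\omega_j^2)/2\ne0 .$$

Fix $s_0$ large and then $\vartheta$ small. One of $C_n(F)$ and $C_n(G)$ is then at least a fixed multiple of $n^{-(1+\beta)/2}$. ∎

## 5. EXAMPLES AND CONCLUSION

Take $F=\Phi$. Consider Huber's location estimator, Hampel's three part redescender, and Huber's Proposal 2 for location and scale. The last two are the examples of Clarke (1986).

In each case $\psi$ is a continuous piecewise polynomial in the standardized residual, constant on the two outer pieces. Extending each piece to a smooth function with compactly supported derivative gives $B_1$. For $B_2$, the location entry of the Jacobian is $-\int y\psi\,d\Phi\ne0$. For Proposal 2 with tuning constant $k$ the Jacobian is diagonal, with scale entry $-2\int_{-k}^ky^2d\Phi\ne0$.

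On the central piece, $t\cdot\psi$ is a polynomial in the residual whose nonconstant coefficients are the entries of $t$. By van der Corput's lemma, this piece contributes $o(1)$ to the characteristic function as $|t|\to\infty$, uniformly in $\tau\in D$. Its mass is bounded below, so $B_3$ holds.

For $B_4$, select the root nearest to the median, or to the median and normalized interquartile range. A root tending to $\theta$ exists for $G$ tending to $F$, because $K_G(\theta)\to0$ and $\tau\mapsto\tau-M_F(\theta)^{-1}K_G(\tau)$ is a contraction near $\theta$.

For each coordinate of these estimators, every corner is active and has $\alpha_j\ne0$. All the theorems therefore apply, for every $\beta$. For the location coordinate, the polynomial in (2.6) vanishes by symmetry. Thus at the normal model the normal approximation has error $O^*(1/n)$, while the bootstrap has error of exact order $n^{-3/4}$.

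For Huber's location estimator, $\omega_j=0$, $\alpha_j=\sigma$ and $N_jW_j(x)=\int_0^{\sigma x}t\,dW_j(t)$. With $V=\int\min(y^2,k^2)\,d\Phi$ and $\sigma=\sqrt V/(2\Phi(k)-1)$, the limit has the law of

$$\Xi(x)=\Big(\frac{2\phi(k)\sigma^3}{3V}\Big)^{1/2}\phi(x)\,W(x^3),$$

where $W$ is a two-sided Brownian motion.

In conclusion, corners leave the first order theory intact, but they make the second order term depend on the density at points whose positions must themselves be estimated. These two sources of uncertainty produce the two branches of (1.1). The results are for real observations and finitely many corners. We have not determined the logarithmic factors in the remainders, or coverage errors below order $n^{-1}$.

## 6. APPENDIX

Two lemmas precede the proofs of Theorem 2.1 and Proposition 4.1. The idea is to freeze the nonsmooth part of the statistic at a nonrandom argument, where it becomes an average of independent terms. A classical Fourier argument (cf. Bhattacharya and Ranga Rao 1976) then applies, with no Cramér condition on $\dot\psi$.

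Let $G$ be regular, put $\tau_0=T[G]$, take all coefficients at $G$, and write $G\chi=\int\chi\,dG$. Decompose $IC=v\ell+P\ell_2$, where $(\ell,\ell_2)$ has identity covariance and $P$ is $r\times(r-1)$ with $PP^{\mathsf T}=\Sigma-vv^{\mathsf T}$. The vector $(\ell,\ell_2)$ is a linear image of $\psi(\cdot,\tau_0)$, under a map that is bounded together with its inverse. Put

$$(Z_1,Z_2)=\sqrt n\,G_n(\ell,\ell_2),\qquad Z=Z_1v+PZ_2 .$$

For $|x|\le L$ and $w\in\mathbb R^{r-1}$ with $|w|\le L$, write $z=xv+Pw$ and

$$\lambda^0_{x,w}=e^{\mathsf T}\{\dot\psi(\cdot,\tau_0)-M\}Pw-\tfrac12x(\ell^2-1).$$

Note that $G\lambda^0_{x,w}=0$. Let $\phi_r$ be the standard normal density on $\mathbb R^r$. When $r=1$, the quantities $w,\ell_2,Z_2$ are absent.

Call a statistic $S$ *admissible*, with jointly Borel kernel $\lambda_{x,w}(y)$, if uniformly on this range

$$\lambda_{x,w}=O(L),\qquad G|\lambda_{x,w}-\lambda^0_{x,w}|=O^*(n^{-1/2}),\tag{6.1}$$

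and if, outside one event of probability $O(1/n)$,

$$G_n\lambda_{x,w}=O^*(n^{-1/2}),\qquad G_n(\lambda_{x,w}-\lambda_{x',w'})=O^*\Big(\frac{|x-x'|+|w-w'|}{\sqrt n}+\frac1n\Big),\tag{6.2}$$

$$S=Z_1+G_n\lambda_{Z_1,Z_2}+O^*(1/n).\tag{6.3}$$

**Lemma 6.1:** *If $S$ is admissible, then $P_G(|S|\ge L)=O(1/n)$ and, uniformly for $|x|\le L$,*

$$P_G(S\le x)=\Phi(x)+\phi(x)\Big\{\frac{\mu(2x^2+1)/6-\nu}{\sqrt n}-\int_{|w|\le L}G\lambda_{x,w}\,\phi_{r-1}(w)\,dw\Big\}+O^*(1/n).$$

**Proof:** Let $\zeta$ be an independent standard normal vector and put $b=L^3/n$. For fixed $x$ define

$$(\tilde Z_1,\tilde Z_2)=(Z_1,Z_2)+b\zeta,\qquad\tilde S=\tilde Z_1+G_n\lambda_{x,\tilde Z_2}.$$

Outside an event of probability $O(1/n)$ we have $|(Z_1,Z_2)|\le L/2$ and $|\zeta|\le L$, and both $S$ and $\tilde S$ are within some nonrandom $d_n'=O^*(n^{-1/2})$ of $Z_1$. This proves the first assertion.

If $|Z_1-x|>2d_n'$, then $S$ and $\tilde S$ lie on the same side of $x$. Otherwise (6.2) and (6.3) give $|S-\tilde S|\le d_n=O^*(1/n)$. Up to $O(1/n)$, therefore, $P_G(S\le x)$ lies between the two probabilities

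$$\Pr\{-2L<\tilde S\le x\pm d_n,\ |\tilde Z_2|\le L\}.\tag{6.4}$$

For fixed $(x,w)$ consider the bounded, centred vector

$$Y=\big(\ell+n^{-1/2}(\lambda_{x,w}-G\lambda_{x,w}),\ \ell_2\big),$$

and let $\pi_{x,w}$ be the density of $\sqrt n\,G_nY+b\zeta$. Conditioning on the sample shows that on $|w|\le L$ the density of $(\tilde S,\tilde Z_2)$ at $(s,w)$ is exactly

$$\pi_{x,w}(s-G\lambda_{x,w},\,w).\tag{6.5}$$

By (6.1), $Y$ has covariance $I+n^{-1/2}\Gamma+O^*(1/n)$. Here $\Gamma$ is symmetric, $\Gamma_{11}=2G(\ell\lambda^0_{x,w})$, the rest of its first column is $G(\ell_2\lambda^0_{x,w})$, and its lower right block is zero. The third moments of $Y$ differ by $O^*(n^{-1/2})$ from the third moments $\mu_{ikl}$ of $(\ell,\ell_2)$. We claim that, uniformly on $\mathbb R^r$,

$$\pi_{x,w}=\phi_r+n^{-1/2}\Big\{\frac12\sum\Gamma_{ik}\partial_i\partial_k-\frac16\sum\mu_{ikl}\partial_i\partial_k\partial_l\Big\}\phi_r+O^*(1/n).\tag{6.6}$$

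It suffices to compare Fourier transforms in the integral norm. On $|t|\le L$, Taylor expansion of $n\log Ge^{it\cdot Y/\sqrt n}$ shows that they differ by $O^*(1/n)$. The transform of the explicit terms in (6.6) has integral $O(1/n)$ over $|t|>L$. On $|t|>L/b$ the Gaussian factor $e^{-b^2|t|^2/2}$ has integral $O(1/n)$.

For $L<|t|\le L/b$ put $t'=t/\sqrt n$, so that $|t'|\le\sqrt n/L^2$. If $|t'|$ is below a small constant, then $|Ge^{it'\cdot Y}|\le1-|t'|^2/4$. Otherwise $|Ge^{it'\cdot(\ell,\ell_2)}|$ is bounded away from one. This follows from (iii) and a bounded number of applications of the inequality $1-|\varphi(2t)|\le4(1-|\varphi(t)|)$, valid for every characteristic function $\varphi$. Replacing $(\ell,\ell_2)$ by $Y$ changes the value by $O(|t'|L/\sqrt n)=O(1/L)$.

So on this range, which has volume $O(n^r)$, the transform of $\pi_{x,w}$ has modulus at most $e^{-L^2/4}$ for large $n$. This proves (6.6).

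Now integrate (6.5) over the region in (6.4), whose volume is $O^*(1)$. Gaussian tails beyond $L$ are negligible, and $G\lambda_{x,w}=O^*(n^{-1/2})$. Up to $O^*(1/n)$, the leading term of (6.6) contributes

$$\Phi(x)-\phi(x)\int_{|w|\le L}G\lambda_{x,w}\,\phi_{r-1}(w)\,dw .$$

The third derivatives contribute $-n^{-1/2}\mu(x^2-1)\phi(x)/6$. The second derivatives contribute

$$-n^{-1/2}\phi(x)\int G\{(x\ell+w\cdot\ell_2)\lambda^0_{x,w}\}\,\phi_{r-1}(w)\,dw=n^{-1/2}\phi(x)(\mu x^2/2-\nu).$$

Adding these proves the lemma. ∎

**Lemma 6.2:** *With $\tau_z=\tau_0+z/\sqrt n$, the statistic $S_n$ is admissible with kernel*

$$\lambda_{x,w}=e^{\mathsf T}\Big\{\int_0^1\dot\psi(\cdot,\tau_{sz})\,ds-M\Big\}z-xe^{\mathsf T}\{\dot\psi(\cdot,\tau_z)-M\}v-\frac x2\{(e\cdot\psi(\cdot,\tau_z))^2-1\}.$$

**Proof:** Replacing every parameter argument by $\tau_0$ gives $\lambda^0_{x,w}$. So (6.1) follows from (2.2) and (ii).

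Put $\hat A(z)=M_{G_n}(\tau_z)-M$ and $\hat B(z)=V_{G_n}(\tau_z)-V$. Then

$$G_n\lambda_{x,w}=e^{\mathsf T}\int_0^1\hat A(sz)\,ds\;z-xe^{\mathsf T}\hat A(z)v-\tfrac12xe^{\mathsf T}\hat B(z)e .\tag{6.7}$$

Outside an event of probability $O(1/n)$, Hoeffding's inequality gives $Z=O(L)$ and $\hat A(0),\hat B(0)=O(L/\sqrt n)$. By Lemma 2.1(a) and (2.2), the increments of $\hat A$ and $\hat B$ are $O^*(|z-z'|/\sqrt n+1/n)$. This proves (6.2).

Let $u=\sqrt n(T[G_n]-\tau_0)$. Equation (2.3) reads $MZ=\{M+\int_0^1\hat A(su)\,ds\}u$. It gives in turn $u=O(L)$, $u-Z=O^*(n^{-1/2})$, and

$$a\cdot u/\sigma=Z_1+e^{\mathsf T}\int_0^1\hat A(sZ)\,ds\;Z+O^*(1/n).$$

Expanding the inverse matrices in $\sigma^2(G_n)$ gives

$$\sigma^2(G_n)/\sigma^2=1+2e^{\mathsf T}\hat A(Z)v+e^{\mathsf T}\hat B(Z)e+O^*(1/n).$$

These two expansions and (6.7) yield (6.3). ∎

**Proof of Theorem 2.1:** For $|x|>L$ use the tail bound in Lemma 6.1 and the fact that $R_n=O(1+x^2)$. For $|x|\le L$ it remains to evaluate $G\lambda_{x,w}$. This is (6.7) with $A(z)=M_G(\tau_z)-M$ and $B(z)=V_G(\tau_z)-V$ in place of $\hat A$ and $\hat B$.

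Differentiating $\psi_j(c_j(\tau),\tau)=0$ gives $e^{\mathsf T}\partial_\tau\psi_j(c_j,\tau_0)=\kappa_j\gamma_j^{\mathsf T}$. Split $A(z)$ into the change in the smooth pieces and the change in the indicators. The $j$th indicator changes on an interval of length and mass $O^*(n^{-1/2})$, with endpoints $c_j$ and $c_j+\gamma_j\cdot z/\sqrt n+O^*(1/n)$. By Taylor's theorem and (ii),

$$e^{\mathsf T}A(z)=n^{-1/2}z^{\mathsf T}Q+\sum_j\kappa_j(\Delta_{j,0}G)(\gamma_j\cdot z)\,\gamma_j^{\mathsf T}+O^*(1/n).$$

By (2.1) and (2.2), $e^{\mathsf T}B(z)e=2n^{-1/2}G(\ell e^{\mathsf T}\dot\psi)z+O^*(1/n)$. Hence, up to $O^*(1/n)$,

$$-G\lambda_{x,w}=\frac{xz^{\mathsf T}Qv-\frac12z^{\mathsf T}Qz+xG(\ell e^{\mathsf T}\dot\psi)z}{\sqrt n}+\sum_j\kappa_j\Big\{\alpha_jx(\Delta_{j,0}G)(\gamma_j\cdot z)-\int_0^{\gamma_j\cdot z}\Delta_{j,0}G\Big\}.$$

The right side grows polynomially in $w$, so it may be integrated against $\phi_{r-1}$ over all $w$ at a cost $O(1/n)$. Under this weight, $z$ is normal with mean $xv$ and covariance $\Sigma-vv^{\mathsf T}$, and $\gamma_j\cdot z$ has the law of $\alpha_jx+\omega_j\xi$. Substitution in Lemma 6.1 gives $R_n$. ∎

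**Proof of Proposition 4.1:** Outside an event of probability $O(1/n)$, $G_n$ is regular, $|S_n|\le L$, and $R_n(S_n,G_n)=O^*(n^{-1/2})$. Theorem 2.1 at $G_n$ then gives

$$H_n(S_n,G_n)=\Phi(S^\dagger)+O^*(1/n),\qquad S^\dagger=S_n+R_n(S_n,G_n).$$

So $C_n(G)$ differs by $O^*(1/n)$ from the Kolmogorov distance between the law of $S^\dagger$ and $\Phi$.

Let $\delta_y$ be the distribution function of the unit mass at $y$, and define

$$\lambda'_{x,w}(y)=n^{-1/2}(p+qx^2)+\sum_j\kappa_j(N_j\Delta_{j,\gamma_j\cdot z}\delta_y)(x).$$

In Lemma 3.1 we have $u_j=\gamma_j\cdot Z$, and also $S_n-Z_1=O^*(n^{-1/2})$. That lemma and (2.5) give

$$R_n(S_n,G_n)=G_n\lambda'_{Z_1,Z_2}+O^*(1/n).$$

The kernel $\lambda'$ is $O(L)$, and (ii) for $G$ gives $G|\lambda'_{x,w}|=O^*(n^{-1/2})$. It satisfies (6.2), by (ii) for $G_n$ and (2.5). Thus $S^\dagger$ is admissible with kernel $\lambda+\lambda'$.

The integral of $G\lambda'_{x,w}$ against $\phi_{r-1}$ is $R_n(x,G)+\Lambda_n(x,G)$. Lemma 6.1 and the preceding proof now give

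$$P_G(S^\dagger\le x)=\Phi(x)-\phi(x)\Lambda_n(x,G)+O^*(1/n)$$

uniformly in $x$, the range $|x|>L$ being negligible as before. ∎

## REFERENCES

Beran, R.: Estimated sampling distributions: the bootstrap and competitors. Ann. Statist. 10, 212–225 (1982)

Bhattacharya, R.N. and Ranga Rao, R.: Normal Approximation and Asymptotic Expansions. Wiley, New York (1976)

Billingsley, P.: Convergence of Probability Measures. Wiley, New York (1968)

Clarke, B.R.: Nonsmooth analysis and Fréchet differentiability of M-functionals. Probab. Theory Related Fields 73, 197–209 (1986)

Das, D. and Lahiri, S.N.: Second order correctness of perturbation bootstrap M-estimator of multiple linear regression parameter. Bernoulli 25, 654–682 (2019)

Falk, M. and Reiss, R.-D.: Weak convergence of smoothed and nonsmoothed bootstrap quantile estimates. Ann. Probab. 17, 362–371 (1989)

Gribkova, N.V. and Helmers, R.: Second order approximations for slightly trimmed sums. arXiv:1104.3347 (2011)

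Hall, P.: The Bootstrap and Edgeworth Expansion. Springer, New York (1992)

Hall, P. and Padmanabhan, A.R.: On the bootstrap and the trimmed mean. J. Multivariate Anal. 41, 132–153 (1992)

Hampel, F.R.: The influence curve and its role in robust estimation. J. Amer. Statist. Assoc. 69, 383–393 (1974)

Huber, P.J.: Robust estimation of a location parameter. Ann. Math. Statist. 35, 73–101 (1964)

Lahiri, S.N.: Bootstrapping M-estimators of a multiple linear regression parameter. Ann. Statist. 20, 1548–1570 (1992)

Singh, K.: On the asymptotic accuracy of Efron's bootstrap. Ann. Statist. 9, 1187–1195 (1981)

Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
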